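# Transformer Approximations with One Head

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many heads per layer an attention-only softmax Transformer needs for universal approximation. For maps $\mathbb R^{d\times n}\to\mathbb R^{d\times n}$ on $n\ge2$ tokens, one head is enough if and only if $d<n$, and two heads are always enough. For $d<n$, only the depth has to grow with the accuracy. For $d\ge n$, an explicit polynomial target stays out of reach at every depth, width and temperature. The obstruction at $d=n$ is topological. Padding removes the obstruction: one head and $O(W_f)$ blank tokens simulate any ReLU network of width $W_f$ at proportional depth.

## 1 Introduction

We ask whether the attention-only Transformers of Hu, Lu, Lee and Liu [1] remain universal with one head per layer.

Their model has no feed-forward networks (FFNs) and no residual connections. It appends one blank token and one-hot positions to the input, and then applies softmax attention repeatedly. They translate a ReLU network of width $W_f$ into this model with $O(W_f)$ heads per layer. Heads do two jobs in that construction. Most of them compute, while an identity-preserving head carries information to the next layer.

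A single head must do both jobs, and it appears unable to. Its value matrices can be postponed to the last layer, so extra width is useless. Every layer then replaces the tokens by weighted averages of themselves. Their convex hull only shrinks, and no copy of the input is kept. This is the basic example of rank collapse [8].

We show that repeated averaging is nevertheless universal, up to a sharp threshold in the token dimension. The network stores its intermediate results in the small amounts by which the tokens have already mixed.

**Contributions.**

- **The Least Number of Heads (Theorems 4.1 and 4.2).** For $n\ge2$, it is one when $d<n$ and two when $d\ge n$. The lower bounds restrict neither depth, width, weights nor precision.
- **A One-Head Translation Theorem (Theorem 5.1).** Blank tokens can replace the $O(W_f)$ heads of [1], with the same orders of depth and width.
- **Approximation at One Token (Theorem 5.2 and Proposition 5.3).** A token can reach any weighted mean of the input tokens whose weights depend continuously on the input. Sobolev targets need $O(\epsilon^{-dn/r})$ one-head layers of fixed width.

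**Organization.** Sections 2 and 3 give the background and the model. Section 4 states the threshold, and Section 5 gives further uses of the construction. Section 6 outlines the argument, and Section 7 discusses its limits. The appendices contain complete proofs.

## 2 Related Work

**Universal Approximation.** Yun et al. [2], Kajitsuka and Sato [3] and de Feo [4] prove universality with few heads, using FFNs and residual connections. Liu et al. [5] use one head and no FFN, but first apply a trainable linear layer that acts across tokens and can change their number. Marcotte and Bruna [6] interpolate finite data with residual single-head blocks. The closest results are [7, Theorem G.1] and [1]. They concern the model studied here, with a number of heads that grows with the accuracy.

| Result | Components besides attention | Heads per layer |
|---|---|---|
| [2, 3, 4] | FFNs, residual connections | constant |
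| [5] | sequence-wise linear maps | 1 |
| [6] (interpolation) | residual connections | 1 |
| [7, Theorem G.1], [1] | fixed preprocessing | grows as $\epsilon\to0$ |
| Theorem 4.1 ($n\ge2$) | the same preprocessing | exactly 1 if $d<n$, exactly 2 otherwise |

**Limits of Pure Attention.** Dong et al. [8] expand pure attention networks into products of attention matrices and prove rapid collapse under a smallness condition. Lemma 3.2 is the one-head case of their expansion. Such a product is called a *rollout*, following Abnar and Zuidema [9]. The head lower bounds of Yu et al. [10] and Rajaraman et al. [11] concern a single layer.

**Narrow Networks.** Our construction borrows the register viewpoint of Kidger and Lyons [12], the additive coupling updates of Dinh et al. [13], and the reuse of occupied registers from Ben-Or and Cleve [14]. The new step is to find such updates inside an averaging process. Topological obstructions are known for narrow feed-forward networks [15] and neural ODEs [16]. Ours holds at every width and tracks the difference between two tokens.

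## 3 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$, $e_i$ for basis vectors, $\mathbf 1$ for the all-ones vector, and $\odot$ for the entrywise product. Softmax acts on columns. Put $\Sigma_0=\{v\in\mathbb R^m:\mathbf 1^\top v=0\}$.

The input is $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. We append $p\ge0$ blank tokens, put $m=n+p$, and set $x_j=0$ for $j>n$. The preprocessing map is

$$P(X)=\begin{bmatrix}\widetilde X\\ I_m\end{bmatrix},\qquad \widetilde X=(x_1,\dots,x_m).$$

The model of [1] is the case $p=1$.

**Definition 3.1 (Transformer Network).** An $H$-head layer is a map

$$Z\mapsto\sum_{h=1}^H V_hZ\,\operatorname{Softmax}(Z^\top Q_hZ).$$

A network applies $P$, then $K$ such layers, and keeps the first $n$ columns. Its output lies in $\mathbb R^{q\times n}$. The width $W$ is the largest row dimension used. The numbers $C_V$ and $C_{KQ}$ are the largest Frobenius norms of the value matrices $V_h$ and the key–query matrices $Q_h$.

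We absorb the inverse temperature into $Q_h$, so $\lambda=1$ in the notation of [1]. A class is *universal* if it is uniformly dense in $C(\mathcal X,\mathbb R^{q\times n})$ for every compact $\mathcal X\subset\mathbb R^{d\times n}$.

**Lemma 3.2 (Normal Form).** Before truncation, a one-head network of any width computes $VP(X)S_K(X)$, where $S_0=I_m$ and

$$S_k=S_{k-1}\operatorname{Softmax}\big(S_{k-1}^\top P(X)^\top Q_kP(X)S_{k-1}\big)\tag{3.1}$$

for constant matrices $V,Q_1,\dots,Q_K$. Each rollout $S_k$ is column-stochastic. Conversely, every such map is a one-head network whose value matrices are $I_{d+m}$, except for the last.

*Proof.* Let $U_k$ be the product of the first $k$ value matrices. By induction, layer $k$ outputs $U_kP(X)S_k$, provided its original key–query matrix $Q$ is replaced by $Q_k=U_{k-1}^\top QU_{k-1}$. Take $V=U_K$. The converse is immediate. ∎

## 4 Main Result: The One-Head Threshold

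We begin with the setting of [1], where there is one blank token and the output has the shape of the input.

**Theorem 4.1 (Least Number of Heads).** Let $p=1$ and $q=d$. One-head networks are universal if and only if

$$d<n\qquad\text{or}\qquad d=n=1.$$

Two-head networks are universal for all $d$ and $n$.

*Proof.* See Appendix C.1. ∎

The main ingredient is the next theorem, which allows any output dimension and any padding.

**Theorem 4.2 (Output Dimension versus Number of Tokens).** Let $m=n+p$ and $q\ge1$.

**(a)** If $q\le m-2$, one-head networks are universal. This remains true under the restrictions

$$W=d+m,\qquad \lambda=1,\qquad C_V\le2\sqrt{d+m},\qquad C_{KQ}\le\sqrt m\,\ln(3m+1).$$

**(b)** Suppose $q=m-1\ge2$, $n\ge2$ and $dn\ge m$. There are a polynomial map $f$ and a constant $c>0$ such that every one-head network $g$ satisfies

$$\sup_{X\in[-1,1]^{d\times n}}\|g(X)-f(X)\|_{\max}\ge c.$$

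**(c)** If $q\ge m$, the conclusion of (b) holds even when only the first output token is compared.

*Proof.* Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. ∎

Three features deserve comment.

- **Depth Alone Suffices.** In (a), every resource except the depth is independent of the target and the accuracy.
- **Dimension Counting Gives the Wrong Threshold.** The $m$ tokens span an affine space of dimension $m-1$, which explains (c). At $q=m-1$, one output token can still approximate anything (Theorem 5.2). Part (b) shows that two tokens cannot do so together.
- **Extra Heads Are Sometimes Unavoidable.** ReLU networks approximate the polynomials in (b) and (c). So for $p=1$ and $q=d\ge\max\{n,2\}$, no one-head translation theorem exists at any cost in the other resources.

## 5 Implications of the Construction

### 5.1 Translating ReLU Networks with One Head

By Theorem 4.2(a), enough padding always restores universality. Further padding makes the simulation efficient in depth.

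**Theorem 5.1 (One-Head Translation).** Let $f:\mathbb R^{dn}\to\mathbb R^{qn}$ be a ReLU network with $K_f$ affine layers, all of whose input and output dimensions are at most $W_f$. Regard its output as a $q\times n$ matrix, and take $p=4W_f$. For every compact $\mathcal X$ and every $\epsilon>0$, some network $g$ with

$$H=1,\qquad W=d+n+4W_f,\qquad K\le n(16K_f+4dn)$$

satisfies $\|g(X)-f(\operatorname{vec}X)\|_{\max}\le\epsilon$ on $\mathcal X$.

*Proof.* See Appendix C.2. ∎

For fixed $d$ and $n$, these are the bounds $W=O(W_f)$ and $K=O(K_f)$ of [1]. Hence the constructions there for monomials, reciprocals, square roots, clipping and diffusion schedules all have one-head versions with the same orders of width and depth. The costs are a longer sequence and larger weights. Unlike [1], we do not bound the weights in this theorem or in Proposition 5.3.

### 5.2 Approximation at One Token

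Many tasks read only one output token. In that case we can describe the approximable maps in every output dimension.

**Theorem 5.2 (Continuous Weighted Means).** Let $m\ge3$, and let $\pi$ be a continuous map from a compact set $\mathcal X$ to the probability simplex in $\mathbb R^m$. Then $\pi$ is a uniform limit of columns $S_K(X)e_1$ of rollouts (3.1).

Consequently, the first output tokens of one-head networks have the same uniform closure as the maps $X\mapsto VP(X)\pi(X)$, with $V$ and $\pi$ arbitrary. On $[-1,1]^{d\times n}$, this closure contains every continuous $\mathbb R^q$-valued map if and only if $q\le m-1$.

*Proof.* See Appendix C.3. ∎

**Proposition 5.3 (Sobolev Targets).** Let $p=1$, $n\ge2$, $r\in\mathbb N$ and $\epsilon\in(0,1)$. Every $f$ in the unit ball of $W^{r,\infty}([0,1]^{d\times n})$ is approximated within $\epsilon$ by the first output token of a network with

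$$H=1,\qquad W=d+n+1,\qquad K=O_{d,n,r}(\epsilon^{-dn/r}).$$

*Proof.* See Appendix C.4. ∎

For comparison, when $d=1$ the construction of [1] has depth $O(\ln\epsilon^{-1})$, while both its width and its number of heads per layer are $O(\epsilon^{-n/r}\ln\epsilon^{-1})$.

## 6 Proof Sketch of Theorem 4.2

**Step 1: Registers (Lemma A.2).** We keep the positional block equal to $I+\eta\Xi(X)+o(\eta)$ for a small $\eta$. The off-diagonal entries of $\Xi$ serve as registers. Scores of size $1/\eta$ read them, and attention weights of size $\eta$ write to them. One layer adds to a register the exponential of an affine function of other registers, while disturbing the input negligibly.

**Step 2: Arbitrary Contents (Lemmas A.3 and A.4).** These updates generate signed exponential sums. So the registers can approximate any continuous functions of $X$.

**Step 3: A Shared Readout (Lemma A.5).** One value matrix must cancel the leading term of every token and retain the terms of order $\eta$. We use a last layer that sends the unperturbed tokens onto a line. Magnifying the $m-2$ directions transverse to that line gives the output.

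**Step 4: The Obstruction (Appendix B).** The difference between two tokens evolves by $w\mapsto C(X)M(X)w$. Here $C$ is positive semidefinite and the entries of $M$ are quadratic polynomials. The Brouwer degree of $w$ on the boundary of a disc can become nonzero only if $\det M$ vanishes in the disc. Our target forces nonzero degree on all the discs along a curve. Some single layer would then have to be singular in all of them, which the choice of curve rules out.

## 7 Concluding Remarks

In the model of [1], the least number of heads for universality is one or two, and the comparison of $d$ with $n$ decides which. Blank tokens can substitute for heads, whereas embedding width cannot.

**Practicality.** The constructions compute with very small differences and need high precision. The lower bounds rest on Lemma 3.2, so they do not apply to blocks with residual connections or FFNs.

**Future Directions.** For $p=1$ and general output dimension, our results decide every triple $(d,n,q)$ except $d=1$, $q=n\ge2$. It is also open whether Theorem 5.1 holds with weights polynomial in $1/\epsilon$, and whether the obstruction at $d=n$ persists in integral norms.

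# Appendix

## A Proof of Theorem 4.2(a)

Fix a compact set $\mathcal X$. All $o(\cdot)$ and $O(\cdot)$ terms in this appendix refer to $\eta\downarrow0$ and are uniform on $\mathcal X$.

### A.1 Auxiliary Lemmas

**Definition A.1 (Reachable States).** A *state* is a continuous map $\Xi:\mathcal X\to\mathbb R^{m\times m}$ with columns in $\Sigma_0$. It is *$K$-reachable* if there is a family, indexed by small $\eta>0$, of stacks of $K$ one-head layers of width $d+m$ with the following property. On input $P(X)$, every attention matrix is $I+o(1)$, and the output is

$$\begin{bmatrix}\widetilde X+o(1)\\ I+\eta\,\Xi(X)+o(\eta)\end{bmatrix}.\tag{A.1}$$

The *registers of token $i$* are the entries $\xi_j=\Xi_{ji}$ with $j\ne i$. They determine column $i$.

The zero state is $0$-reachable. For fixed $K$, **the $K$-reachable states are closed under uniform limits.** To see this, let $\Xi^{(k)}\to\Xi$. Choose $\eta_k\downarrow0$ so that, for $\eta\le\eta_k$, the $k$-th family has its $o(1)$ terms at most $1/k$ and its $o(\eta)$ term at most $\eta/k$. Use that family for $\eta\in(\eta_{k+1},\eta_k]$.

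**Lemma A.2 (One Layer Performs One Update).** Fix a token $i$, and partition $[m]\setminus\{i\}$ into sets $J$ and $J'$, possibly empty. Let $c_j,C_{jb}\in\mathbb R$ and $u,v\in\mathbb R^d$. Starting from a $K$-reachable state, update the registers of token $i$ by

$$\xi_j\mathrel{+}=\exp\Big(c_j+\sum_{b\in J'}C_{jb}\xi_b+u^\top x_j+v^\top x_i\Big),\qquad j\in J,\tag{A.2}$$

and then add any constants to the registers. The resulting state is $(K+1)$-reachable.

*Proof.* Choose $\mu\ge0$ with $\mu\ge C_{jb}$ for all $j,b$. Define $M\in\mathbb R^{m\times m}$ by $M_{jb}=C_{jb}$ and $M_{bb}=\mu$ for $j\in J$ and $b\in J'$, with all other entries zero. Then $M_{ab}\le M_{bb}$ for all $a,b$, and row $i$ and column $i$ of $M$ vanish.

Let $E_{ab}$ be $0$ if $a=b$, be $1$ if $(a,b)\in J\times\{i\}$, and be $2$ otherwise. Extend $(c_j)$ by zero to $c\in\mathbb R^m$, and let $\mathbf 1_J$ be the indicator vector of $J$. For a key $(y,s)$ and a query $(y',s')$ in $\mathbb R^d\times\mathbb R^m$, use the bilinear score

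$$s^\top\big(\eta^{-1}M+(\ln\eta)E+ce_i^\top\big)s'+(u^\top y)(\mathbf 1^\top s')+(\mathbf 1_J^\top s)\big((u+v)^\top y'\big).$$

Since $\eta\ln\eta\to0$, the score of key $a$ against query $b$ on input (A.1) is

$$\eta^{-1}M_{ab}+(\ln\eta)E_{ab}+R_{ab}+o(1),$$

where

$$R_{ab}=(\Xi^\top M+M\Xi+ce_i^\top)_{ab}+u^\top x_a+(\mathbf 1_J)_a(u+v)^\top x_b$$

is bounded. The attention matrix $A$ therefore satisfies

$$A_{ab}/A_{bb}=e^{(M_{ab}-M_{bb})/\eta}\;\eta^{E_{ab}}\;e^{R_{ab}-R_{bb}+o(1)}.$$

This ratio is $O(\eta^2)$ when $E_{ab}=2$. For $j\in J$ we have $M_{ji}=M_{ii}=0$. Because row and column $i$ of $M$ vanish, $R_{ji}-R_{ii}$ is exactly the exponent in (A.2).

The columns of $A$ sum to one. Hence $A=I+\eta\Delta+o(\eta)$, where $\Delta$ is the change of state prescribed by (A.2).

Let $\Gamma$ be the constant state to be added, and take the value matrix $\operatorname{diag}(I_d,I_m+\eta\Gamma)$. The top block of the output is $\widetilde X+o(1)$. The bottom block is $I+\eta(\Xi+\Delta+\Gamma)+o(\eta)$. ∎

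An operation *costs $k$ layers* if it takes $K$-reachable states to $(K+k)$-reachable states. Registers not mentioned in an operation are unchanged.

**Lemma A.3 (Derived Updates).** For the registers of any token $i$:

1. The update (A.2) with the exponential removed costs one layer.
2. For any register $b$, any $j\in[n]$ and any $u\in\mathbb R^d$, the update $\xi_b\mathrel{+}=u^\top x_j$ costs at most four layers.
3. For distinct registers $a,b$, any $c\in\mathbb R$ and any linear form $\ell$, the update $\xi_a\mathrel{+}=c\,e^{\xi_b+\ell(X)}$ costs at most $8n+13$ layers.

*Proof.* (1) Let $z$ be the exponent in (A.2). Lemma A.2 adds $\delta^{-1}e^{\delta z}-\delta^{-1}$ in one layer. Let $\delta\downarrow0$ and use closedness.

(2) If $j\in\{b,i\}$, apply (1). Otherwise perform

$$\xi_b\mathrel{-}=\xi_j,\qquad \xi_j\mathrel{+}=u^\top x_j,\qquad \xi_b\mathrel{+}=\xi_j,\qquad \xi_j\mathrel{-}=u^\top x_j.$$

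(3) Add $\ell(X)$ to $\xi_b$ at the start and subtract it at the end, at total cost at most $8n$. It remains to add $ce^{\xi_b}$ to $\xi_a$. For $c>0$ this is Lemma A.2.

For $c<0$, note that the three updates $\xi_a\mathrel{+}=\xi_b$, $\xi_b\mathrel{-}=\xi_a$, $\xi_a\mathrel{+}=\xi_b$ send $(\xi_a,\xi_b)$ to $(\xi_b,-\xi_a)$. So six layers negate both registers. Negate them, add $|c|e^{-\xi_b}$ to $\xi_a$, and negate them again. ∎

**Lemma A.4 (Density of Reachable States).** If $m\ge3$, every state is a uniform limit of reachable states, of possibly growing depth.

*Proof.* Start from zero and fill the registers one at a time. Suppose $\xi_a$ should hold $\varphi\in C(\mathcal X)$. Choose another register $\xi_b$ of the same token. Its current content is a continuous function of $X$.

The span of the functions $e^{\ell(X)}$ is an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, a finite sum $\sum_kc_ke^{\ell_k}$ approximates $\varphi e^{-\xi_b}$ as closely as we wish. Apply Lemma A.3(3) once for each term. No other register changes. ∎

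**Lemma A.5 (Shared Readout).** Let $m\ge3$. There are $B\in\mathbb R^{(m-2)\times m}$ and $M\in\mathbb R^{m\times m}$ such that

$$\Psi(S)=BS\operatorname{Softmax}(S^\top MS)$$

satisfies $\Psi(I)=0$, and the derivative $\Psi'(I)$ maps the matrices with columns in $\Sigma_0$ onto $\mathbb R^{(m-2)\times m}$.

*Proof.* Let $\nu=(1,2,\dots,m)^\top$. Choose an orthonormal basis $b_1,\dots,b_m$ with $b_m$ parallel to $\mathbf 1$ and $\operatorname{span}(b_{m-1},b_m)=\operatorname{span}(\mathbf 1,\nu)$. Let $B$ have rows $b_1^\top,\dots,b_{m-2}^\top$. For $t\in\mathbb R^m$ put

$$G(t)=\mathbf 1\mathbf 1^\top+\nu t^\top,\qquad\text{so that}\quad G(t)_{ji}=1+jt_i,\quad BG(t)=0.$$

Let $\mathcal U$ be the space of $m\times m$ matrices with columns in $\operatorname{span}(b_2,\dots,b_{m-1})\subset\Sigma_0$. Its dimension is $(m-2)m$. For arbitrary $t$ and $M$, define

$$\mathcal L_{t,M}:\mathcal U\to\mathbb R^{(m-2)\times m},\qquad \mathcal L_{t,M}(\Xi)=B\big[\Xi G(t)+G(t)\odot(\Xi^\top M+M\Xi)\big].$$

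Its determinant in fixed bases is a polynomial $F(t,M)$.

*The polynomial $F$ is nonzero.* Let $M_0=\sum_{a<m}b_ab_{a+1}^\top$. As $\mu\to\infty$, the map $\mu^{-1}\mathcal L_{0,\mu M_0}$ tends to $\Xi\mapsto B(\Xi^\top M_0+M_0\Xi)$. We show that this limit is injective on $\mathcal U$.

Write $z_{ai}=b_a^\top\Xi b_i$ and $z_{0i}=0$. Membership in $\mathcal U$ gives $z_{1i}=z_{mi}=0$. If $\Xi$ is in the kernel, then for $2\le a\le m-1$ and $i\in[m]$,

$$0=b_{a-1}^\top(\Xi^\top M_0+M_0\Xi)b_i=z_{i-1,a-1}+z_{ai}.$$

Induction on $a+i$ gives $z=0$. Hence $F(0,\mu M_0)\ne0$ for large $\mu$.

*We may take $M$ to be the entrywise logarithm of $G(t)$.* Suppose that $F(t,\ln G(t))=0$ for all $t\in(0,\infty)^m$. We use the classical monodromy argument for the independence of logarithms. The identity persists under analytic continuation in $(\mathbb C\setminus\{-1,-\tfrac12,\dots,-\tfrac1m\})^m$. Given an integer matrix $k$, move each $t_i$ along a loop that winds $k_{ji}$ times around $-1/j$. This gives

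$$F\big(t,\ln G(t)+2\pi\sqrt{-1}\,k\big)=0\qquad\text{for all }k\in\mathbb Z^{m\times m}.$$

A polynomial vanishing on such a grid is zero. So $F(t,\cdot)\equiv0$ for every positive $t$, which contradicts $F\not\equiv0$.

Now fix a positive $t$ with $F(t,\ln G(t))\ne0$, and set $M=\ln G(t)$. Write

$$\Psi(S)=BS\exp[S^\top MS]\,\Lambda(S)^{-1},$$

where the exponential is entrywise and $\Lambda(S)$ is the diagonal matrix of its column sums. At $S=I$, the factor $BS\exp[S^\top MS]$ equals $BG(t)=0$. Therefore $\Psi(I)=0$, and $\Psi'(I)\Xi=\mathcal L_{t,M}(\Xi)\Lambda(I)^{-1}$ for $\Xi\in\mathcal U$. This map is onto. ∎

### A.2 Main Proof

**Universality.** Pad the target with zero rows and columns to obtain $f:\mathcal X\to\mathbb R^{(m-2)\times m}$. Applying a linear right inverse of $\Psi'(I)$ gives a state $\Xi^\star$ with $\Psi'(I)\Xi^\star=f$. By Lemma A.4, some reachable state $\Xi$ satisfies $\|\Psi'(I)\Xi-f\|_{\max}\le\epsilon/2$ on $\mathcal X$.

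Append a layer with key–query matrix $\operatorname{diag}(0,M)$ and value matrix $\eta^{-1}[\,0\ \ B\,]$. Its output is

$$\eta^{-1}\Psi\big(I+\eta\Xi+o(\eta)\big)=\Psi'(I)\Xi+o(1).$$

Take $\eta$ small and discard the extra rows. This proves universality at width $d+m$, for every $p\ge0$.

**Bounded Weights.** Let $\kappa=\ln(3m+1)$. Consider a prefix of layers with value matrix $2I$ and key–query matrix $\operatorname{diag}(0,\kappa I_m)$. After $k$ of them the output is $2^kP(X)R_k$, where

$$R_k=\theta_kI+(1-\theta_k)\frac{\mathbf 1\mathbf 1^\top}m,\qquad \theta_0=1,\qquad \theta_{k+1}=\theta_k\,\tau(\kappa4^k\theta_k^2),\qquad \tau(z)=\frac{e^z-1}{e^z+m-1}.$$

The function $\tau$ is increasing and $\tau(\kappa)=3/4$. By induction, $2^k\theta_k\ge(3/2)^k$. Since $1-\tau(z)\le me^{-z}$, the numbers $\theta_k$ have a positive limit. Thus $R_k$ converges to an invertible matrix $R$.

Put $X'=\widetilde XR$ and $U=\operatorname{diag}(I_d,R^{-1})$. Then, uniformly on $\mathcal X$,

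$$UP(X)R_L\longrightarrow\begin{bmatrix}X'\\ I_m\end{bmatrix}\qquad(L\to\infty).$$

The target is a continuous function of $X'$, because $R$ is invertible. Apply the first part to $X'$, with $m$ input tokens, no padding and accuracy $\epsilon/2$. Let $V,Q_1,\dots,Q_K$ be the normal form of the resulting network.

Follow a prefix of length $L$ by $K$ layers with key–query matrices $4^{-L}U^\top Q_kU$. Give them identity value matrices, except for the last, which is $2^{-L}VU$. The composite computes exactly what the $K$ normal-form layers compute on input $UP(X)R_L$. For large $L$ its error is at most $\epsilon$, and all its matrices obey the stated bounds. ∎

## B Proof of Theorem 4.2(b) and (c)

Identify $\mathbb R^{d\times n}$ with $\mathbb R^{dn}$, with coordinates $X_1,\dots,X_{dn}$. Here $|\cdot|$ is the Euclidean norm. Passing to the maximum norm changes only the constant $c$.

### B.1 Auxiliary Lemmas

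**Lemma B.1 (A Curve That No Low-Degree Hypersurface Follows).** For integers $D,s\ge1$, let

$$\gamma(t)=\big(t,\,t^{s+1},\,t^{(s+1)^2},\dots,t^{(s+1)^{D-1}}\big).$$

There is $\rho\in(0,\tfrac12]$ with the following property. For every nonzero polynomial on $\mathbb R^D$ of degree at most $s$, there is $t\in[0,\tfrac12]$ such that the polynomial has no zero in the closed ball of radius $\rho$ about $\gamma(t)$.

*Proof.* Otherwise, take counterexamples for radii tending to zero and normalize their coefficient vectors. A subsequence converges to a nonzero polynomial of degree at most $s$ that vanishes on $\gamma([0,\tfrac12])$. But distinct monomials of degree at most $s$ restrict to distinct powers of $t$, by uniqueness of base-$(s+1)$ expansions. This is a contradiction. ∎

**Lemma B.2 (Evolution of a Token Difference).** Let the columns of $O\in\mathbb R^{m\times(m-1)}$ be an orthonormal basis of $\Sigma_0$. For a network in normal form, put

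$$w_k(X)=O^\top S_k(X)(e_1-e_2),\qquad M_k(X)=O^\top P(X)^\top Q_kP(X)O.$$

Then $w_k=C_kM_kw_{k-1}$, where $C_k(X)$ is continuous, symmetric and positive semidefinite.

*Proof.* Write $S=S_{k-1}$ and $P=P(X)$. Since $S$ is column-stochastic, $S(e_1-e_2)=Ow_{k-1}$. The first two score columns of layer $k$ therefore differ by $S^\top P^\top Q_kPOw_{k-1}$.

At a point where softmax takes the value $a$, its Jacobian is $\operatorname{diag}(a)-aa^\top$. This matrix is positive semidefinite and annihilates $\mathbf 1$. Let $\bar J$ be its average along the segment joining the two score columns. Then

$$S_k(e_1-e_2)=S\bar JS^\top P^\top Q_kPO\,w_{k-1}.$$

The matrix $S\bar JS^\top$ is positive semidefinite, and it annihilates $\mathbf 1$ because $S^\top\mathbf 1=\mathbf 1$. So it equals $OC_kO^\top$ with $C_k=O^\top S\bar JS^\top O$. Multiply the display by $O^\top$. ∎

### B.2 Main Proof of Part (b)

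**The target.** Apply Lemma B.1 with $D=dn$ and $s=2q$. Since $D\ge q+1$, we can define

$$h(X)=\big(X_{j+1}-\gamma_{j+1}(X_1)\big)_{j=1}^{q}.$$

Let $f$ have first column $h$ and all other columns zero. Suppose, for a contradiction, that the first two output tokens of a one-head network satisfy

$$|g_1-h|<\rho/2,\qquad |g_2|<\rho/2\qquad\text{on }[-1,1]^D.\tag{B.1}$$

**The recursion.** Put the network in normal form. Define the $q\times q$ matrices $M_{K+1}(X)=VP(X)O$ and $C_{K+1}=I$, and let $w_{K+1}=g_1-g_2$. By Lemma B.2,

$$w_k=C_kM_kw_{k-1},\qquad 1\le k\le K+1.\tag{B.2}$$

Each $\det M_k$ is a polynomial in $X$ of degree at most $2q$. We may assume that none is identically zero. Indeed, add $\delta I_m$ to the positional block of each $Q_k$, and add $\delta O^\top$ to the positional block of $V$. This adds $\delta I_q$ to every $M_k$. For small $\delta>0$, all the matrices $M_k(0)$ are then invertible. By compactness, (B.1) persists. We use (B.2) for this perturbed network.

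**The degrees.** For $t\in[0,\tfrac12]$, consider the disc

$$\mathbb D_t=\{X(t,u):u\in\mathbb R^q,\ |u|\le\rho\},\qquad X(t,u)=\gamma(t)+(0,u,0,\dots,0).$$

It lies in $[-1,1]^D$, and $h(X(t,u))=u$. By (B.1), $|w_{K+1}-u|<|u|$ on $\partial\mathbb D_t$. So $w_{K+1}$ has no zero there, and its Brouwer degree as a map $\partial\mathbb D_t\to\mathbb R^q\setminus\{0\}$ is one.

By (B.2), a zero of any $w_k$ or $M_kw_{k-1}$ is also a zero of $w_{K+1}$. Hence none of these maps vanishes on any $\partial\mathbb D_t$. The degree $\deg_k$ of $w_k$ on $\partial\mathbb D_t$ is therefore defined. By homotopy invariance, **it does not depend on $t$**.

We show by induction that $\deg_k=0$ for all $k$. This holds for $k=0$, because $w_0$ is constant. For $k\ge1$, use Lemma B.1 to choose $t$, depending on $k$, such that $M_k$ is invertible throughout $\mathbb D_t$. On $\partial\mathbb D_t$, consider the two homotopies

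$$\big((1-\sigma)C_k+\sigma I\big)M_kw_{k-1}\qquad\text{and}\qquad M_k\big(X(t,(1-\sigma)u)\big)\,w_{k-1}\big(X(t,u)\big),\qquad \sigma\in[0,1].$$

The first has no zero, since it equals $w_k$ at $\sigma=0$ and its first factor is positive definite for $\sigma>0$. The second has no zero, by the choice of $t$. Together they deform $w_k$ into $M_k(\gamma(t))\,w_{k-1}$, a constant invertible matrix times $w_{k-1}$. Thus $\deg_k=\pm\deg_{k-1}=0$.

This contradicts $\deg_{K+1}=1$. ∎

### B.3 Main Proof of Part (c)

By discarding output rows we may assume $q=m$. Apply Lemma B.1 with $D=dn+m$ and $s=m$, and split $\gamma=(\gamma',\gamma'')\in\mathbb R^{dn}\times\mathbb R^m$. Let the first column of the target be $\gamma''(X_1)$, and let the other columns be zero.

Suppose the first output token $g_1(X)=VP(X)S_K(X)e_1$ satisfies $|g_1(X)-\gamma''(X_1)|<\rho$ on the cube. After a small perturbation of $V$, we may assume that $VP(0)$ is invertible. Then

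$$\Phi(X,y)=\det\big(VP(X)-y\mathbf 1^\top\big)$$

is a nonzero polynomial of degree at most $m$. When $y=g_1(X)$, the matrix annihilates the probability vector $S_K(X)e_1$. Hence $\Phi(X,g_1(X))=0$ for all $X$.

Taking $X=\gamma'(t)$ gives a zero of $\Phi$ within $\rho$ of $\gamma(t)$ for every $t\in[0,\tfrac12]$. This contradicts Lemma B.1. ∎

## C Remaining Proofs

### C.1 Proof of Theorem 4.1

Here $m=n+1$. Theorem 4.2(a) covers $d<n$, and part (c) covers $d>n$. Part (b) covers $d=n\ge2$, since $n^2\ge n+1$.

**One input token.** Let $n=q=1$, with any $d$. By the Stone–Weierstrass theorem, it suffices to approximate $\varphi_+-\varphi_-$, where each $\varphi_\pm$ is a finite sum of exponentials of affine functions of $x_1$. Lemma A.2 reaches the state with $\Xi_{21}=\varphi_+$ and $\Xi_{12}=\varphi_-$.

Append a layer with zero scores, whose value matrix applies $\eta^{-1}(-1,1)$ to the positional block. Its output tends to $\frac12(-1,1)\,\Xi\mathbf 1=\varphi_+-\varphi_-$. This settles $d=n=1$.

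**Two heads.** We now know that one head is universal for $q=1$ and all $d,n$. Choose a one-head network for each of the $q$ rows of the target. Use a representation with three blocks: a copy of $P(X)$, a working block and $q$ output rows.

The first head scores by $\beta$ times the inner product of the positional coordinates in the copy of $P(X)$. It passes on that copy and the output rows. The second head runs the $q$ networks one after another. Each starts from the copy of $P(X)$, continues in the working block, and writes its result to its own output row. The last layer keeps only the output rows.

The depth and the weights of the second head are fixed. As $\beta\to\infty$, induction on the layers shows that the attention matrices of the first head tend uniformly to $I$. So the output tends uniformly to the $q$ chosen approximants. ∎

### C.2 Proof of Theorem 5.1

We treat the tokens $i=1,\dots,n$ in turn. For token $i$, keep only the $q$ outputs of $f$ that form column $i$, and place them first. Pad all affine layers $y\mapsto A_ky+b_k$ with zeros to dimension $W_f$. Divide the $4W_f$ registers indexed by blank tokens into blocks $t,y,u,z$ of length $W_f$, all initially zero.

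**Scaling and clearing.** Suppose $z=0$, and let $a$ be another block. For $\sigma\ne0$, the updates

$$z\mathrel{+}=a,\qquad a\mathrel{+}=(\sigma-1)z,\qquad z\mathrel{-}=a/\sigma$$

multiply $a$ by $\sigma$ and restore $z=0$. They cost three layers by Lemma A.3(1). By closedness, clearing $a$ (the limit $\sigma\to0$) also costs three layers.

**ReLU.** Suppose $y=u=z=0$. With exponentials acting entrywise, perform

$$u\mathrel{+}=e^{-\beta t},\qquad y\mathrel{+}=\delta^{-1}e^{-u},\qquad y\leftarrow-y,\qquad y\mathrel{+}=\delta^{-1}e^{\delta t-u},$$

and then clear $u$ and $t$. This costs twelve layers. In terms of the original $t$, it leaves

$$y=\frac{e^{\delta t}-1}{\delta}\exp(-e^{-\beta t}),$$

with the other three blocks zero. As $\delta\downarrow0$, this tends uniformly to $t\exp(-e^{-\beta t})$. For every real $t$,

$$\big|t\exp(-e^{-\beta t})-\operatorname{ReLU}(t)\big|\le|t|e^{-\beta|t|}\le1/\beta.$$

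For $t\ge0$ this follows from $1-e^{-a}\le a$, and for $t<0$ from $e^a\ge a$. By closedness, the exact operation $(t,0,0,0)\mapsto(0,\operatorname{ReLU}(t),0,0)$ costs twelve layers.

**Assembly.** Load $\operatorname{vec}X$ into $y$, at cost at most $4dn$ by Lemma A.3(2). For each affine layer, perform $t\mathrel{+}=A_ky+b_k$ and clear $y$, at cost four. Insert the ReLU operation between consecutive affine layers. The total is at most $4dn+16K_f$ layers per token.

At the end, column $i$ of $f(\operatorname{vec}X)$ occupies the first $q$ registers of block $t$ of token $i$, for every $i\le n$. In the corresponding rows, the first $n$ columns of $I_m$ vanish. Compose the last value matrix with $\eta^{-1}$ times the projection onto those positional rows. By (A.1), the output is $f(\operatorname{vec}X)+o(1)$. ∎

### C.3 Proof of Theorem 5.2

After mixing $\pi$ with a small multiple of the uniform vector, we may assume that it is positive. By Lemma A.4, some reachable state has registers $\xi_j$ of token $1$ arbitrarily close to $\ln(\pi_j/\pi_1)$, for $j=2,\dots,m$.

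Append a layer with key–query matrix $\eta^{-1}\operatorname{diag}(0,I_m-e_1e_1^\top)$. By (A.1), its first score column is $(0,\xi_2,\dots,\xi_m)^\top+o(1)$. So its first attention column approximates $\pi$. All earlier attention matrices tend to $I$, and hence the first column of the rollout approximates $\pi$ too.

This gives one inclusion between the two closures. Lemma 3.2 gives the other, with $\pi=S_Ke_1$.

If $q\le m-1$, regard a continuous target as $\mathbb R^{m-1}$-valued and enclose its range in a nondegenerate simplex. Let $\pi(X)$ be the barycentric coordinates of the target value. Let $V$ vanish on the input coordinates and send the $m$ positional basis vectors to the vertices. Then $VP(X)\pi(X)$ is the target. If $q\ge m$, apply Theorem 4.2(c). ∎

### C.4 Proof of Proposition 5.3

Put $D=dn$. We use the multivariate Jackson theorem [17]: on a fixed cube in $\mathbb R^D$, every $F\in W^{r,\infty}$ is uniformly within $Ck^{-r}\|F\|_{W^{r,\infty}}$ of a polynomial of degree at most $k$ in each variable. The constant $C$ depends only on $r$ and the cube.

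The function $F(y)=f(\ln y_1,\dots,\ln y_D)$ on $[1,e]^D$ has Sobolev norm $O_{D,r}(1)$. Take $k=O(\epsilon^{-1/r})$ and substitute $y_j=e^{X_j}$. This approximates $f$ within $\epsilon/2$ by a sum of $O(\epsilon^{-D/r})$ terms $ce^{\ell(X)}$.

Accumulate the sum in register $\xi_2$ of token $1$, using Lemma A.3(3) with $\xi_3=0$. Each term costs at most $8n+13$ layers. Finally, compose the last value matrix with $\eta^{-1}$ times the second positional coordinate, and take $\eta$ small. ∎
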